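# Nearly rank-linear inapproximability of ℓ₁-constrained nonconvex quadratic optimization under the randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the maximum of a quadratic form of rank $r$ over the $\ell_1$ unit ball (QPL1) can be bounded in polynomial time. The direct semidefinite programming (SDP) bound exceeds this maximum by a factor of at most $r$. We prove that, under the randomized exponential time hypothesis, no polynomial-time algorithm achieves the factor $O(r^{1-\varepsilon})$ for any fixed $\varepsilon>0$. The same holds for quadratic maximization over a symmetric polytope in $\mathbb R^r$ given by its vertices. Under the same hypothesis, for indefinite matrices with bounded entries, a positive optimal value at sparsity $k$ cannot be distinguished from a negative one at sparsity $k^D$, for any fixed $D$. The ratios are measured in the rank or the sparsity. We do not determine the best ratio in terms of the number of variables.

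**Keywords.** Quadratic programming, semidefinite programming, $\ell_1$ unit ball, hardness of approximation, sparse eigenvalue.

**Mathematics Subject Classification.** 90C20, 90C22, 68Q17.

## 1. Introduction

Semidefinite programming (SDP) bounds come with strong guarantees for several nonconvex quadratic programs. For example, when a quadratic form is maximized over a symmetric polytope given by its facets, the SDP bound loses only a factor logarithmic in the number of facets [14]. Much less is known for polytopes given by their vertices. Every such problem can be written as

$$
\mathrm{QPL1}(Q):\qquad \max\ \{x^TQx:\ \|x\|_1\le 1\},
$$

where $Q$ is a symmetric $n\times n$ matrix whose rank is at most the dimension of the space containing the polytope.

SDP bounds for QPL1($Q$) go back to Nesterov [15] and to Pinar and Teboulle [16]. Xia [20] identified the direct SDP bound with the optimal d.c. bound of [3] for the variable-splitting reformulation, and pointed to stronger bounds based on the doubly nonnegative relaxation. It is natural to ask how much any tractable strengthening can gain.

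The problem is NP-hard [11], while for fixed $\varepsilon$ the additive error $\varepsilon\max_{ij}|Q_{ij}|$ is attainable in polynomial time, see [10]. Bandeira, Mixon and Steinerberger [4] found a gap of order $\sqrt n$ for one particular SDP relaxation. Hardness of multiplicative approximation was obtained in [9] under the small-set expansion hypothesis. The closest earlier result is due to Bhattiprolu [8], who excluded the factor $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial algorithms. His instances encode the $\ell_1/\ell_2$ distortion of a subspace, and his factor is subpolynomial in their rank.

Two related problems considered in [20] are

$$
\begin{aligned}
\mathrm{PCA}_k(Q):&\quad \max\ \{x^TQx:\ \|x\|_2=1,\ \mathrm{Card}(x)\le k\},\\
\mathrm{QPL2L1}_k(Q):&\quad \max\ \{x^TQx:\ \|x\|_2=1,\ \|x\|_1^2\le k\}.
\end{aligned}
$$

The second is a relaxation of the first, and it is also NP-hard [13].

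In this paper, we determine the optimal exponent of the rank for QPL1($Q$), assuming the *randomized exponential time hypothesis* (rETH). By the sparsification lemma [12], rETH implies that no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$. We show that the exponent is then $1$, so it is already attained by the weakest bound in Theorem 2.2 of [20]. Our hypothesis is stronger than that of [8], and our reduction does not bound $n$ by a polynomial in the rank. Thus we do not improve [8] as a function of $n$.

A convex objective on a section of the $\ell_1$ ball, as in the distortion problem, cannot give an exponent above $1/2$ (Proposition 2.2). We therefore use an indefinite objective, an alternating sum of squared norms of marginals. Inclusion–exclusion makes it equal to $1$ on a global solution, while the contributions of local solutions cancel to high order. This cancellation (Lemma 4.1) and a bound on collisions (Lemma 4.2) are the main new steps.

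The other tools are known. We use routing and polynomial encodings as in [18, 7], the transitivity idea of Raz and Safra [19], random projections [2, 5], and Maurey's sampling argument [17]. Subexponential reductions that list partial assignments appear in [1], and the passage from consistent lists to one assignment is related in spirit to [6].

Section 2 states the main results. Sections 3–5 construct and analyze the reduction. Section 6 treats QPL2L1, and Section 7 concludes.

We write $v(\cdot)$ for the optimal value of a problem, $A\bullet B=\mathrm{trace}(AB^T)$, and $A\succeq B$ if $A-B$ is positive semidefinite. The $i$th coordinate vector is $e_i$, and $[\ell]=\{1,\dots,\ell\}$. A vector is $L$-sparse if it has at most $L$ nonzero entries. An algorithm has *ratio* $\alpha$ if, with probability at least $2/3$, it returns a number between $v$ and $\alpha v$, where $v$ is the optimal value. An algorithm that finds a feasible point of value at least $v/\alpha$ yields such a number by scaling.

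## 2. Bounds for QPL1(Q) in terms of the rank

In this section, we first record two elementary estimates for comparison. Then we state the reduction and deduce the main theorem.

### 2.1. The ratio of the SDP bounds

The direct SDP relaxation [16, 20] is

$$
\mathrm{SDP_{L1}}(Q):\qquad \max\ \Big\{Q\bullet X:\ 0\preceq X\preceq \mathrm{Diag}(w),\ \textstyle\sum_i w_i=1\Big\}.
$$

**Proposition 2.1.** *If $Q$ has rank $r$, then*
$$v(\mathrm{QPL1}(Q))\le v(\mathrm{SDP_{L1}}(Q))\le r\,v(\mathrm{QPL1}(Q)).$$

*Proof.* The first inequality is proved in [16]. For feasible $(X,w)$, put $W=\mathrm{Diag}(w)^{1/2}$ and write $X=WYW$ with $0\preceq Y\preceq I$. Then $Q\bullet X$ is at most the sum of the positive eigenvalues of $WQW$, and there are at most $r$ of them. Each is at most $v(\mathrm{QPL1}(Q))$, because $\|Wu\|_1\le\|u\|_2$ for all $u$. □

**Proposition 2.2.** *Let $V\subseteq\mathbb R^n$ be a subspace, $B\in\mathbb R^{r\times n}$, and $\omega=\max\{\|Bx\|_2^2: x\in V,\ \|x\|_1\le1\}$. Then*
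$$
\omega\le\max\Big\{B^TB\bullet X:\ X\succeq0,\ \mathrm{range}(X)\subseteq V,\ \textstyle\sum_{ij}|X_{ij}|\le1\Big\}\le\sqrt r\,\omega .
$$

*Proof.* For the first inequality, take $X=xx^T$. Applying the Hahn–Banach theorem to each row of $B$ gives a matrix $B'$ that agrees with $B$ on $V$ and has entries of magnitude at most $\sqrt\omega$. For feasible $X$,
$$
B^TB\bullet X=\sum_i\langle B'e_i,BXe_i\rangle\le\sqrt{r\omega}\,\sqrt\omega\sum_i\|Xe_i\|_1\le\sqrt r\,\omega .\qquad\square
$$

### 2.2. Optimality of the exponent

The following theorem needs no complexity assumption.

**Theorem 2.3.** *For every integer $D\ge1$ there are constants $\kappa,\sigma\in(0,1)$ and a randomized algorithm with the following property. Given a 3SAT formula $\varphi$ with $m$ clauses, $m$ sufficiently large, it runs in time $2^{O(m^{1-\sigma})}$ and returns an integer $k=2^{\Theta(m^\sigma)}$ and a rational symmetric matrix $Q$ with*
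$$\mathrm{rank}(Q)\le k^{D+1}.$$
*With probability at least $9/10$, all entries of $Q$ lie in $[-1,1]$ and the following hold.*

*(i) If $\varphi$ is satisfiable, some $0/1$ vector $x$ with exactly $k$ ones satisfies $x^TQx\ge\kappa\|x\|_2^2$.*

*(ii) If $\varphi$ is unsatisfiable, every real vector $x$ satisfies*
$$x^TQx\le-\kappa\|x\|_2^2+k^{-D}\|x\|_1^2. \tag{2.1}$$

The proof is completed in Section 5. It gives our main result.

**Theorem 2.4.** *Assume rETH and fix $\varepsilon\in(0,1)$. No randomized polynomial-time algorithm for QPL1($Q$) has ratio $O(\mathrm{rank}(Q)^{1-\varepsilon})$ on all inputs. For some $\sigma=\sigma(\varepsilon)>0$, this remains true for running time $\exp(O((\log N)^{1+\sigma}))$, where $N$ is the input length.*

*Proof.* Choose $D$ with $\varepsilon(D+1)>2$ and apply Theorem 2.3. The optimal value is at least $\kappa/k$ in case (i), and at most $k^{-D}$ in case (ii). The quotient of these bounds is $\kappa k^{D-1}$, whereas
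$$
\mathrm{rank}(Q)^{1-\varepsilon}\le k^{(D+1)(1-\varepsilon)}=o(k^{D-1}).
$$
Hence the median of a constant number of runs of the algorithm decides $\varphi$ with bounded error. Since $\log N=O(m^{1-\sigma})$, the total time is $2^{O(m^{1-\sigma^2})}$, contradicting rETH. □

**Corollary 2.5.** *Assume rETH and fix $\varepsilon\in(0,1)$. Given points $a_1,\dots,a_n\in\mathbb Q^r$ and a quadratic form on $\mathbb R^r$, its maximum over $\mathrm{conv}\{\pm a_1,\dots,\pm a_n\}$ cannot be approximated with ratio $O(r^{1-\varepsilon})$ in randomized polynomial time.*

*Proof.* Gaussian elimination gives $Q=A^TMA$, where $A$ has $r=\mathrm{rank}(Q)$ rows and $M$ is symmetric. Take the columns of $A$ as the points and $M$ as the form. □

## 3. A quadratic form associated with a formula

In this section, we first encode $\varphi$ by polynomial identities. Then we choose evaluation points and define the quadratic form.

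Fix $D$ and define the constants
$$
b=D+2,\qquad \theta=2^{-b-2},\qquad s=1+\frac{448(2D+3)}{\theta},\qquad \eta=\frac1{32s^24^b},
$$
together with $a=sb$ and $\ell=2a$. All asymptotic notation refers to $m\to\infty$ with $D$ fixed. Throughout Sections 3–5, $m$ is sufficiently large in terms of $D$.

By the standard linear-size reduction, we may assume that each clause has at most three literals and each variable occurs at most three times. Let $h$ be the least integer with $h^a\lfloor h^a/3\rfloor\ge3m$, so that $h^\ell=\Theta(m)$. Put
$$d=4h,\qquad K=2^{\lceil\sqrt h\rceil}.$$
Every fixed power of $h$ is $K^{o(1)}$. Let $\mathbb F$ be a field of prime order $p$, where $K^{2\ell+2}\le p\le2K^{2\ell+2}$, and fix $H\subset\mathbb F$ with $|H|=h$.

### 3.1. A polynomial encoding

Divide the clauses into groups indexed by $H^a$, each with at most $h^a/3$ members. Do the same for the variables. The occurrences of variables in clauses are the edges of a bipartite multigraph on these groups, of maximum degree at most $h^a$. By König's theorem, its edges can be properly colored with the elements of $H^a$ in polynomial time.

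For an occurrence $o$, let $u(o)$, $u'(o)$ and $w(o)$ be its clause group, variable group and color. Let $t_o\in\{0,1\}$ be the value that satisfies its literal. Consider the following equations for two arrays $f_1,f_2:H^a\times H^a\to\mathbb F$:

- for each clause, $\prod_o\big(f_1(u(o),w(o))-t_o\big)=0$, where $o$ runs over its occurrences;
- for each variable, the entries $f_2(u'(o),w(o))$ of its occurrences are equal;
- for each occurrence, $f_1(u(o),w(o))=f_2(u'(o),w(o))$.

Distinct occurrences use distinct cells in each array, so a satisfying assignment gives a solution. Conversely, a solution gives each variable one value in $\mathbb F$. Declaring a variable true exactly when its value is $1$ then satisfies $\varphi$.

An equation of the first two kinds involves one row of $f=(f_1,f_2)$, and an equation of the third kind involves one column. Each row and each column has at most $h^a$ equations, of degree at most three. We pad these lists with zero equations and index them by $\tau\in H^a$. After interpolating their coefficients in the row or column index, the system reads
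$$
E_\tau(u,f(u,\cdot))=0,\qquad E'_\tau(w,f(\cdot,w))=0\qquad(u,w,\tau\in H^a).
$$
Here a dot ranges over $H^a$. The polynomials $E_\tau,E'_\tau$ have degree less than $h$ in each of their first $a$ variables, and total degree at most three in the others.

Let $T=(T_1,\dots,T_\ell)=(U,W)$ be formal variables. We call $U=(T_1,\dots,T_a)$ the left half and $W$ the right half. Let $\mathcal Z$ be the vector space of tuples
$$z=(f_1,f_2,g_1,\dots,g_\ell)$$
of polynomials in $\mathbb F[T]$ of degree less than $d$ in each variable. With $Z(t)=\prod_{t'\in H}(t-t')$, define the *left and right residuals* of $z$ by
$$
\begin{aligned}
R_\tau(z)&=E_\tau(U,f(U,\cdot))-\sum_{i=1}^aZ(U_i)\,g_i(U,\tau),\\
R'_\tau(z)&=E'_\tau(W,f(\cdot,W))-\sum_{i=1}^aZ(W_i)\,g_{a+i}(\tau,W).
\end{aligned}
$$
Their degree in each variable is less than $4d$.

**Lemma 3.1.** *The formula $\varphi$ is satisfiable if and only if some $z\in\mathcal Z$ has all residuals equal to zero.*

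*Proof.* If all residuals vanish, evaluating them on $H^a$ gives a solution of the system above.

Conversely, interpolate a solution by polynomials $f_1,f_2$ of individual degrees less than $h$. Then $E_\tau(U,f(U,\cdot))$ has individual degrees less than $d$ and vanishes on $H^a$. Divide it successively by $Z(U_1),\dots,Z(U_a)$. The quotients have individual degrees less than $d$. The remainder has individual degrees less than $h$ and vanishes on $H^a$, so it is zero. Interpolating the quotients in $\tau$ gives $g_1,\dots,g_a$. The right residuals are handled in the same way. □

For $c\in\mathbb F^\ell$ and $A\subseteq[\ell]$, let $z|_A$ be the result of substituting $T_i=c_i$ for all $i\in A$. The point $c$ will be clear from the context. We regard $z|_A$ as an element of $\mathcal Z$.

Let $A\ne\emptyset$ lie in one half. We call $z$ *admissible at $(A,c)$* if it does not involve the variables indexed by $A$, and all its residuals for that half become zero under this substitution. For $A$ in the left half we have
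$$R_\tau(z)|_A=R_\tau(z|_A)|_A, \tag{3.1}$$
and similarly on the right. Consequently, if $z$ is admissible at $(A,c)$ and $A'\supseteq A$ lies in the same half, then $z|_{A'}$ is admissible at $(A',c)$.

### 3.2. The evaluation points

For each $i\in[\ell]$, let $C_i$ consist of $K$ independent uniform elements of $\mathbb F$. Put $\mathcal C=\prod_iC_i$.

A value $t\in C_i$ is *critical* for $z\in\mathcal Z$ in direction $i$ if there are $c\in\mathcal C$ with $c_i=t$ and $A\subseteq[\ell]\setminus\{i\}$ such that
$$z|_A\ne0,\qquad z|_{A\cup\{i\}}=0.$$
Let $J=2\dim\mathcal Z+2=O(h^\ell)$.

**Lemma 3.2.** *With probability $1-o(1)$, every $C_i$ has $K$ distinct elements, and every $z\in\mathcal Z$ has at most $J$ critical values in each direction.*

*Proof.* A repetition has probability at most $\ell K^2/p$. Fix $z$ and $i$, and condition on the points in all other directions. There are at most $(K+1)^{\ell-1}$ possible restrictions $z|_A$ with $i\notin A$. Each nonzero one vanishes under fewer than $d$ substitutions for $T_i$. Thus at most $d(K+1)^{\ell-1}\le K^\ell$ elements of $\mathbb F$ can be critical.

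The probability that at least $J$ of the $K$ draws for $C_i$ fall in this set is at most $(K^{\ell+1}/p)^J\le p^{-J/2}$. A union bound over $z$ and $i$ gives at most $\ell/p$. □

From now on we assume the conclusion of Lemma 3.2, and $c$ is uniform in $\mathcal C$. Split $[\ell]$ into consecutive *blocks* $I_1,\dots,I_{2s}$ of size $b$. The first $s$ blocks form the left half. For $F\subseteq[2s]$, write $I_F=\bigcup_{j\in F}I_j$. Put
$$\delta=4bJ/K=K^{-1+o(1)}.$$
We will use the following two facts about each block $I_j$.

**(F1)** For fixed $z\in\mathcal Z$, the probability that some $c_i$ with $i\in I_j$ is critical for $z$ is at most $\delta$. The probability that all of them are critical is at most $\delta^b$.

**(F2)** A fixed nonzero polynomial, or tuple of polynomials, of individual degrees less than $4d$ becomes zero under restriction to $I_j$ with probability at most $4bd/K\le\delta$.

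The first follows from Lemma 3.2. The second follows by substituting one variable at a time.

### 3.3. The quadratic form

The coordinates of our vectors are indexed by the triples $(i,t,z)$ such that $i\in[\ell]$, $t\in C_i$, and $z$ is admissible for the substitution $T_i=t$. Their number satisfies
$$n\le\ell K\,p^{(\ell+2)d^{\ell-1}}=2^{O(h^{\ell-1/2})}, \tag{3.2}$$
and they can be listed within the same time bound. If $n=0$, then $\varphi$ is unsatisfiable by Lemma 3.1, and the reduction returns $Q=(-1)$. So assume $n\ge1$.

For $x\in\mathbb R^n$, $c\in\mathcal C$ and $i\in A\subseteq[\ell]$, define the marginal $x^{i,A}\in\mathbb R^{\mathcal Z}$ by
$$x^{i,A}(y)=\sum_{z:\ z|_A=y}x_{(i,c_i,z)}.$$
We abbreviate $x^A=x^{\min A,A}$. For each block, put
$$
\chi_j(x)=\mathbb E_c\sum_{\emptyset\ne A\subseteq I_j}(-1)^{|A|-1}\|x^A\|_2^2,
\qquad
\mu_j(x)=\mathbb E_c\sum_{\emptyset\ne A\subseteq I_j}\|x^A\|_2^2 .
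$$
For $j\ne j'$, put
$$
\pi_{jj'}(x)=\mathbb E_c\sum_{\substack{\emptyset\ne A\subseteq I_j\\ \emptyset\ne A'\subseteq I_{j'}}}
\Big(\eta\|u+u'\|_2^2+\eta^{-1}\|u-u'\|_2^2\Big),
$$
where $u=x^{\min A,A\cup A'}$ and $u'=x^{\min A',A\cup A'}$. Finally, define
$$
\chi=\frac1{2s}\sum_j\chi_j,\qquad \mu=\frac1{2s}\sum_j\mu_j,\qquad \pi=\sum_{j<j'}\pi_{jj'},
$$
$$\Phi=\chi-\theta\mu-\pi. \tag{3.3}$$
The terms with $|A|=1$ show that
$$\mu(x)\ge\frac{\|x\|_2^2}{2sK}. \tag{3.4}$$
We set $k=\ell K$ and $L=k^D+1$.

**Lemma 3.3.** *If $\varphi$ is satisfiable, some $0/1$ vector $x$ with exactly $k$ ones satisfies $\mu(x)\le2^b$, $\pi(x)\le1/4$ and $\Phi(x)\ge1/2$.*

*Proof.* Take $z$ from Lemma 3.1, and let $x$ be the indicator of the triples $(i,t,z|_{T_i=t})$. Every marginal $x^{i,A}$ is then the coordinate vector of $z|_A$. Hence $\chi(x)=1$ and $\mu(x)=2^b-1$. The form $\pi$ has at most $2s^24^b$ summands, each equal to $4\eta$. The claims follow from the values of $\eta$ and $\theta$. □

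## 4. The unsatisfiable case

In this section, we bound $\Phi$ on $L$-sparse vectors. We first bound the signed quantity $\chi$ by the overlap of nonnegative measures. Then we show that a large overlap yields a satisfying assignment.

Fix an $L$-sparse vector $x$, and omit it from $\chi_j$, $\mu_j$ and $\pi_{jj'}$. For $j\in F\subseteq[2s]$ and $y\in\mathcal Z$, define
$$
\begin{aligned}
\chi_j^F(c,y)&=\sum_{\emptyset\ne A\subseteq I_j}(-1)^{|A|-1}\sum_{z:\ z|_{I_F}=y}x^A(z)^2,\\
P_j^F(c,y)&=\sum_{\emptyset\ne A\subseteq I_j}\ \sum_{z:\ z|_{I_F}=y}x^A(z)^2 .
\end{aligned}
$$
Then
$$
\chi_j^F\le P_j^F,\qquad \mathbb E_c\sum_y\chi_j^F(c,y)=\chi_j,\qquad \mathbb E_c\sum_yP_j^F(c,y)=\mu_j. \tag{4.1}
$$
Write $P_j=P_j^{\{j\}}$. The measure $P_j(c,\cdot)$ depends only on $c_{I_j}$. It is supported on at most $2^bL$ elements, all admissible at $(I_j,c)$. Its image under restriction to $I_F$ is $P_j^F(c,\cdot)$. Put
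$$
\mu_F=\sum_{j\in F}\mu_j,\qquad \Omega_F=\mathbb E_c\sum_y\min_{j\in F}P_j^F(c,y).
$$

### 4.1. Cancellation in the alternating sums

**Lemma 4.1.** *If $|F|=4$ and $j\in F$, then*
$$\chi_j\le\Omega_F+\tfrac12\pi+6\cdot4^b\delta^b\|x\|_1^2.$$

*Proof.* For $i\in B\subseteq I_F$, let
$$N_{i,B}(c,y)=\sum_{z:\ z|_{I_F}=y}x^{i,B}(z)^2.$$
Expanding the squares gives
$$
N_{i,B}(c,y)=\sum_{z,z'}x_{(i,c_i,z)}\,x_{(i,c_i,z')}\,
\mathbf 1[z|_{I_F}=y]\,\mathbf 1[(z-z')|_B=0]. \tag{4.2}
$$
Fix $j'\in F\setminus\{j\}$ and a nonempty $A\subseteq I_j$, and let $i=\min A$. Consider
$$\Delta_A=\sum_{A'\subseteq I_{j'}}(-1)^{|A'|}N_{i,A\cup A'}.$$
By (4.2), a pair $z,z'$ enters this expression with the factor
$$\sum_{A'\subseteq I_{j'}}(-1)^{|A'|}\,\mathbf 1[(z-z')|_{A\cup A'}=0].$$
Suppose that $c_{i'}$ is not critical for $z-z'$ for some $i'\in I_{j'}$. Adding $i'$ to $A'$ then never changes the indicator, so the factor is zero. By (F1), the factor is nonzero with probability at most $\delta^b$, and its magnitude never exceeds $2^b$. For each $c$, a pair contributes to only one $y$. Therefore
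$$\mathbb E_c\sum_y|\Delta_A(c,y)|\le2^b\delta^b\|x\|_1^2. \tag{4.3}$$

Separating the term $A'=\emptyset$ in $\Delta_A$ and summing over $A$, we obtain
$$
\chi_j^F=\sum_{\substack{\emptyset\ne A\subseteq I_j\\ \emptyset\ne A'\subseteq I_{j'}}}(-1)^{|A|+|A'|}N_{\min A,A\cup A'}
+\sum_{\emptyset\ne A\subseteq I_j}(-1)^{|A|-1}\Delta_A .
$$
The same identity holds with $j$ and $j'$ exchanged. The two double sums differ only in that $\min A$ is replaced by $\min A'$. For real numbers $u,u'$,
$$|u^2-u'^2|\le\tfrac12\big(\eta(u+u')^2+\eta^{-1}(u-u')^2\big).$$
Applying this to each entry of the marginals and using (4.3), we get
$$\mathbb E_c\sum_y|\chi_j^F-\chi_{j'}^F|\le\tfrac12\pi_{jj'}+2\cdot4^b\delta^b\|x\|_1^2. \tag{4.4}$$
By (4.1), at every $(c,y)$ we have
$$\chi_j^F\le\min_{j'\in F}P_{j'}^F+\sum_{j'\in F\setminus\{j\}}|\chi_j^F-\chi_{j'}^F|.$$
Sum over $y$, average over $c$, and apply (4.4). □

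### 4.2. Collisions under restriction

Let $P$ be a nonnegative measure on $\mathcal Z$. Given $c$ and a block $I_j$, partition $\mathcal Z$ into *$j$-classes* according to the value of $z|_{I_j}$. The *leader* of a class is its element of largest $P$-weight, with ties broken by a fixed order. Let $\lambda_j(P)$ be the expected total weight of the elements that are not leaders.

The support of $P$ will be much larger than $K$, so a union bound over pairs cannot exclude collisions. Nevertheless, the total loss over all blocks has a bound that does not depend on $s$.

**Lemma 4.2.** *If $P$ is a fixed measure supported on at most $K^{D+1}$ elements, then*
$$\sum_{j=1}^{2s}\lambda_j(P)\le(2D+3)\,P(\mathcal Z).$$

*Proof.* We may assume $P(\mathcal Z)=1$. Draw $c$, and independently draw $z_0$ from $P$. For $j=1,\dots,2s$, draw $z_j$ from $P$ conditioned on the $j$-class of $z_{j-1}$.

Given $c$, every step preserves the distribution $P$. Hence the conditional law of $(z_{j-1},z_j)$ depends only on $c_{I_j}$. In a class with conditional probabilities $(p_i)$, two independent draws differ with probability $1-\sum_ip_i^2\ge1-\max_ip_i$. Thus
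$$\Pr[z_j\ne z_{j-1}]\ge\lambda_j(P).$$

Put $B_j=[\ell]\setminus I_j$, and call step $j$ *visible* if $(z_j-z_{j-1})|_{B_j}\ne0$. The difference $z_j-z_{j-1}$ is independent of $c_{B_j}$. Applying (F2) block by block gives
$$\Pr[\text{step }j\text{ is visible}]\ge\lambda_j(P)-2s\delta. \tag{4.5}$$

Let $w=z_{2s}-z_0$. Each increment vanishes under restriction to its own block. It follows that
$$w|_{[\ell]}=0,\qquad w|_{B_j}=(z_j-z_{j-1})|_{B_j}.$$
If step $j$ is visible, substituting the coordinates of $I_j$ one at a time therefore turns $w|_{B_j}\ne0$ into zero. So some $c_i$ with $i\in I_j$ is critical for $w$.

The element $w$ belongs to a fixed set of at most $K^{2D+2}$ differences. By (F1) and the independence of the blocks, the probability that some difference in this set has critical coordinates in $2D+3$ distinct blocks is at most
$$K^{2D+2}(2s\delta)^{2D+3}=o(1).$$
The expected number of visible steps is thus at most $2D+2+o(1)$. Summing (4.5) proves the lemma. □

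For a nonempty $G\subseteq[2s]$, let $P^G=\sum_{j\in G}P_j^G$. For $j\notin G$, let $\lambda(G,j)$ be the expected weight, under $P^G(c,\cdot)$, of the elements that are not leaders of their $j$-classes for this measure.

If $|G|\le3$, the measure $P^G(c,\cdot)$ has at most $3\cdot2^bL\le K^{D+1}$ support points. It depends only on $c_{I_G}$. Conditioning on $c_{I_G}$ and applying Lemma 4.2 yields
$$\sum_{j\notin G}\lambda(G,j)\le(2D+3)\mu_G. \tag{4.6}$$
For $|F|=4$, put
$$\Lambda_F=\sum_{\emptyset\ne G\subsetneq F}\ \sum_{j\in F\setminus G}\lambda(G,j).$$
This sum has $28$ terms.

### 4.3. Recovering an assignment

Let $\gamma=\theta/16$ and $\mathcal C_j=\prod_{i\in I_j}C_i$. A *strategy* for block $j$ is a partial function that assigns to points of $\mathcal C_j$ elements of $\mathcal Z$ admissible there. Elements $z,z'$ assigned at $c_{I_j}$ and $c_{I_{j'}}$ *agree* if $z|_{I_{j'}}=z'|_{I_j}$.

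**Lemma 4.3.** *Let $\beta_1,\beta_2,\beta_3$ be strategies for distinct blocks $j_1,j_2,j_3$, where $j_1$ is on the left and $j_2$ is on the right. Suppose that, with probability at least $\gamma$, all three are defined and $\beta_3$ agrees with both $\beta_1$ and $\beta_2$. Then $\varphi$ is satisfiable.*

*Proof.* Let $\mathcal G$ be the event in the statement. Let $\mathcal B$ be the event that $\mathcal G$ holds but $\beta_1$ and $\beta_2$ disagree. The difference $\beta_1|_{I_{j_2}}-\beta_2|_{I_{j_1}}$ does not depend on $c_{I_{j_3}}$. On $\mathcal B$ it is nonzero and vanishes under restriction to $I_{j_3}$. Hence $\Pr[\mathcal B]\le\delta$ by (F2).

Since $\Pr[\mathcal G]-\frac{\gamma}{2\delta}\Pr[\mathcal B]\ge\gamma/2$, we can fix $c_{I_{j_3}}$ so that the conditional probabilities satisfy
$$\Pr[\mathcal G]\ge\gamma/2,\qquad\Pr[\mathcal B]\le2\delta/\gamma.$$
The event $\mathcal G$ is now a rectangle $Y_1\times Y_2\subseteq\mathcal C_{j_1}\times\mathcal C_{j_2}$, and both sides have density at least $\gamma/2$.

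Let $Y_1'$ consist of the points $y\in Y_1$ for which $\beta_1(y)$ disagrees with $\beta_2(y')$ for at most $\sqrt\delta\,|\mathcal C_{j_2}|$ points $y'\in Y_2$. Its density is at least $\gamma/2-2\sqrt\delta/\gamma>\delta$. By (F2), no nonzero polynomial in $b$ variables of individual degrees less than $d$ vanishes on $Y_1'$. So there is a set $Y_0\subseteq Y_1'$ of $d^b$ points on which interpolation by such polynomials is uniquely possible.

Write $z|_y$ for the substitution of a point $y$ in its block. Interpolation gives $z\in\mathcal Z$ with $z|_y=\beta_1(y)$ for all $y\in Y_0$.

Let $Y_2'$ consist of the points $y'\in Y_2$ for which $\beta_2(y')$ agrees with $\beta_1(y)$ for every $y\in Y_0$. Its density is at least $\gamma/2-d^b\sqrt\delta=\gamma/2-o(1)$. For $y'\in Y_2'$, the difference $z|_{y'}-\beta_2(y')$ vanishes at every point of $Y_0$, so it is zero.

For $y\in Y_1'$, the difference $z|_y-\beta_1(y)$ now vanishes on a subset of $\mathcal C_{j_2}$ of density at least $\gamma/2-(d^b+1)\sqrt\delta>\delta$. By (F2), it is zero as well.

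Thus the restrictions of $z$ at all points of $Y_1'$ and $Y_2'$ are admissible. By (3.1) and (F2), all left and right residuals of $z$ vanish. Lemma 3.1 completes the proof. □

**Lemma 4.4.** *Suppose that $\varphi$ is unsatisfiable. If $F$ consists of two left blocks and two right blocks, then*
$$\Omega_F\le\Lambda_F+\gamma\mu_F.$$

*Proof.* Write $F=\{j_0,j_1,j_2,j_3\}$, with $j_0,j_1$ on the left. We define a measure $\nu$ on tuples $(c,(z_j)_{j\in F})$. First give $(c,y)$ the weight $|\mathcal C|^{-1}\min_{j\in F}P_j^F(c,y)$. Then draw the $z_j$ independently, each from $P_j(c,\cdot)$ conditioned on $z_j|_{I_F}=y$. The total mass of $\nu$ is $\Omega_F$, and its marginals satisfy
$$\nu(c,z_j)\le|\mathcal C|^{-1}P_j(c,z_j). \tag{4.7}$$

Call a tuple *good* if, whenever $j\in G\subsetneq F$ and $j'\in F\setminus G$, the element $z_j|_{I_G}$ is the leader of its $j'$-class for $P^G(c,\cdot)$. Fix $G$ and $j'$. By (4.7) and the identity $P^G=\sum_{j\in G}P_j^G$, the tuples that violate this condition for some $j\in G$ have mass at most $\lambda(G,j')$. So the good tuples have mass at least $\Omega_F-\Lambda_F$.

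In a good tuple, the elements $z_j|_{I_G}$ with $j\in G$ coincide, for every nonempty $G\subseteq F$. For $G=F$ this holds by construction. If it holds for $G\cup\{j'\}$, then these elements lie in one $j'$-class and each is its leader, so it holds for $G$. Taking $|G|=2$ shows that the $z_j$ agree pairwise.

Now fix $c_{I_{j_0}}$ and $z_{j_0}$. For $j\in F\setminus\{j_0\}$, define a strategy as follows. At $c_{I_j}$, consider the $j_0$-class
$$\{z:\ z|_{I_{j_0}}=z_{j_0}|_{I_j}\}.$$
Assign its leader for $P_j(c,\cdot)$ if that leader has positive weight, and leave the strategy undefined otherwise. This rule depends only on $c_{I_j}$ and the fixed data, and it assigns admissible elements.

In every good tuple with the fixed data, the three strategies return the three elements $z_j$, which agree pairwise. Since $\varphi$ is unsatisfiable, Lemma 4.3 shows that such a tuple exists for at most a fraction $\gamma$ of the choices of the remaining coordinates of $c$. By (4.7), the good tuples have mass at most $\gamma\mu_{j_0}\le\gamma\mu_F$. □

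**Proposition 4.5.** *If $\varphi$ is unsatisfiable, every $L$-sparse vector $x$ satisfies*
$$\Phi(x)\le-\tfrac\theta2\mu(x)-\tfrac12\pi(x)+6\cdot4^b\delta^b\|x\|_1^2.$$

*Proof.* Choose an ordered pair of distinct left blocks and an ordered pair of distinct right blocks uniformly at random. Let $F$ be the set of these four blocks. Then
$$\mathbb E\,\tfrac14\sum_{j\in F}\chi_j=\chi,\qquad\mathbb E\,\mu_F=4\mu.$$
Conditioned on the blocks in some of the four positions, the block in another position is uniform among at least $s-1$ unused blocks. Applying (4.6) to each of the $28$ terms of $\Lambda_F$ gives
$$\mathbb E\,\Lambda_F\le\frac{28(2D+3)}{s-1}\cdot4\mu=\frac\theta4\mu.$$
Lemmas 4.1 and 4.4 now imply
$$\chi\le\tfrac\theta4\mu+4\gamma\mu+\tfrac12\pi+6\cdot4^b\delta^b\|x\|_1^2.$$
Since $4\gamma=\theta/4$, the claim follows from (3.3). □

## 5. Reduction of the rank

In this section, we first compress $\Phi$ by a random projection. Then we pass from sparse vectors to all vectors. We use the standard subspace form of the Johnson–Lindenstrauss lemma.

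**Lemma 5.1.** ([2, 5]) *For each $\xi\in(0,1)$ there is a constant $C_\xi$ with the following property. Let $V$ be a fixed subspace of dimension at most $L$, let $t>0$, and let $S$ have $\rho\ge C_\xi(L+t)$ rows of independent uniform signs. With probability at least $1-e^{-t}$,*
$$\Big|\rho^{-1}\|Su\|_2^2-\|u\|_2^2\Big|\le\xi\|u\|_2^2\qquad\text{for all }u\in V.$$

*Proof of Theorem 2.3.* Write $\Phi=\Phi_+-\Phi_-$, where $\Phi_+$ consists of the terms of $\chi$ with $|A|$ odd. Both forms are sums of squares of integer linear forms with positive rational weights, and
$$\Phi_++\Phi_-=(1+\theta)\mu+\pi\le2\mu+\pi.$$
The weights have a common denominator $M=O(K^\ell)$. Repeating linear forms as needed, we can write $\Phi_\pm(x)=\|B_\pm x\|_2^2/M$ with integer matrices $B_\pm$. Each marginal has at most $n$ entries that are not identically zero. By (3.2), these matrices can therefore be constructed in time $2^{O(h^{\ell-1/2})}$.

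Take independent random sign matrices $S_\pm$ with $\rho$ rows, and put
$$\widetilde\Phi_\pm(x)=\frac{\|S_\pm B_\pm x\|_2^2}{\rho M},\qquad\widetilde\Phi=\widetilde\Phi_+-\widetilde\Phi_-.$$
The $L$-sparse vectors lie in at most $n^L$ coordinate subspaces of dimension at most $L$. Apply Lemma 5.1 to their images under $B_\pm$, with $\xi=\theta/8$ and $t=L\ln n+\ln100$. We can take $\rho=O(L\log(2n))$. With probability at least $0.98$, every $L$-sparse vector $x$ then satisfies $|\widetilde\Phi_\pm(x)-\Phi_\pm(x)|\le\xi\Phi_\pm(x)$, and hence
$$|\widetilde\Phi(x)-\Phi(x)|\le\tfrac\theta4\mu(x)+\tfrac14\pi(x). \tag{5.1}$$
Assume this event. The rank of $\widetilde\Phi$ is at most $2\rho=k^{D+o(1)}\le k^{D+1}$.

A coordinate $(i,t,z)$ contributes to a marginal only when $c_i=t$, which has probability $1/K$. So there is an integer $C_0$, depending only on $D$, such that $\Phi_++\Phi_-\le C_0/K$ on every coordinate vector. It follows that $\widetilde\Phi_++\widetilde\Phi_-\le2C_0/K$ on these vectors. By the Cauchy–Schwarz inequality, every entry of the matrix of $\widetilde\Phi$ has magnitude at most $2C_0/K$. Define $Q$ and $\kappa$ by
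$$x^TQx=\frac K{2C_0}\widetilde\Phi(x),\qquad\kappa=\min\Big\{\frac1{8\ell C_0},\ \frac\theta{32sC_0}\Big\}.$$
Then all entries of $Q$ lie in $[-1,1]$.

Suppose that $\varphi$ is satisfiable. The vector $x$ of Lemma 3.3 is $L$-sparse, and (5.1) gives $\widetilde\Phi(x)\ge\frac12-\frac1{16}-\frac1{16}\ge\frac14$. Since $\|x\|_2^2=\ell K$, statement (i) follows.

Suppose that $\varphi$ is unsatisfiable, and let $x$ be $L$-sparse. Combining Proposition 4.5, (5.1), (3.4) and $\|x\|_1^2\le L\|x\|_2^2$, we get
$$x^TQx\le\frac1{2C_0}\Big(-\frac\theta{8s}+6\cdot4^bKL\delta^b\Big)\|x\|_2^2.$$
Because $b=D+2$, we have $KL\delta^b=K^{-1+o(1)}$. Therefore
$$x^T(Q+\kappa I)x\le0\qquad\text{for every }L\text{-sparse }x. \tag{5.2}$$

Now let $x$ be any vector with $\|x\|_1=1$. Let $y$ be the average of $L$ independent random vectors, each equal to $\mathrm{sign}(x_i)e_i$ with probability $|x_i|$. Since $y$ is $L$-sparse, (5.2) gives
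$$
0\ge\mathbb E\,y^T(Q+\kappa I)y
=\Big(1-\frac1L\Big)x^T(Q+\kappa I)x+\frac1L\sum_i|x_i|(Q_{ii}+\kappa).
$$
As $Q_{ii}\ge-1$, we obtain $x^T(Q+\kappa I)x\le1/(L-1)=k^{-D}$. By homogeneity, this is (2.1).

The overall success probability is at least $0.98-o(1)$. The running time is $2^{O(h^{\ell-1/2})}$, and $k=2^{\Theta(\sqrt h)}$. Since $h^\ell=\Theta(m)$, the theorem holds with $\sigma=1/(2\ell)$. □

## 6. A consequence for QPL2L1(Q)

In this section, we show that, for indefinite matrices, no polynomial relaxation of the sparsity parameter makes the problem tractable.

For comparison, suppose that a subspace contains a nonzero $k$-sparse vector. Maximizing each coordinate over the intersection of the subspace with the $\ell_1$ ball takes $n$ linear programs, and finds a nonzero $x$ with $\|x\|_1^2\le k^2\|x\|_2^2$. Thus a quadratic relaxation suffices for that problem.

**Theorem 6.1.** *Assume rETH. For every integer $D\ge1$ there is a constant $\kappa'>0$ such that no randomized polynomial-time algorithm, given an integer $k$ and a possibly indefinite symmetric matrix $Q$ with entries in $[-1,1]$, distinguishes with bounded error between*
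$$v(\mathrm{PCA}_k(Q))\ge\kappa'\qquad\text{and}\qquad v(\mathrm{QPL2L1}_{k^D}(Q))\le-\kappa'.$$

*Proof.* Apply Theorem 2.3 with $D+1$ in place of $D$, and put $\kappa'=\kappa/2$. In case (i), normalizing the $0/1$ vector gives $v(\mathrm{PCA}_k(Q))\ge\kappa$. In case (ii), every $x$ with $\|x\|_2=1$ and $\|x\|_1^2\le k^D$ satisfies $x^TQx\le-\kappa+1/k\le-\kappa'$ for large $m$. A polynomial-time distinguisher would thus decide 3SAT in time $2^{o(m)}$. □

## 7. Conclusion

We have shown that, under rETH, the best polynomial-time approximation ratio for QPL1($Q$) has exponent $1$ in the rank of $Q$. The direct SDP bound attains this exponent. Hence neither the doubly nonnegative relaxation nor any other polynomial-time strengthening improves it in the worst case. By contrast, convex objectives over sections of the $\ell_1$ ball admit the exponent $1/2$. The same reduction shows that, for indefinite matrices with bounded entries, deciding the sign of the sparse optimal value remains hard after any fixed polynomial relaxation of the sparsity.

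Our proof does not decide whether QPL1($Q$) admits the ratio $n^{1-\varepsilon}$ for some $\varepsilon>0$. It also leaves open whether rETH can be replaced by $\mathrm P\ne\mathrm{NP}$ in Theorem 2.4.
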